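\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Attaining Universal Consistency by Minimum Norm Interpolation in Reproducing Kernel Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

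\begin{document}
\maketitle

\begin{abstract}
We ask whether one fixed norm on continuous functions can make minimum norm interpolation of noisy data consistent for every distribution with bounded labels and an atomless input law on $[0,1]^d$. We prove that no Hilbert norm does so, and that an explicit Banach norm does, with almost sure convergence. This norm can be taken arbitrarily close to the usual Lipschitz norm. For binary labels we prove more. Every piecewise continuous learning rule that treats the two labels symmetrically is reproduced by the hard margin support vector machine of a fixed norm, arbitrarily close to the maximum norm. After $N$ observations the two predictions differ with probability at most $2/(N+1)$, for every atomless input law, and the order $1/N$ is optimal. In particular, there is a universally consistent support vector machine with no slack variables and no parameter depending on the sample size.
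\end{abstract}

\section{Introduction}

Many learning methods fit noisy training data exactly and still predict well. The standard model of such a method selects the interpolant of smallest norm in a function space $\B$,
\begin{equation}\label{e:int}
\min_{f\in\B}\left\{\norm{f}_{\B}:\ f(x_j)=y_j,\ j=1,\ldots,N\right\}.
\end{equation}
For labels $y_j=\pm1$ its companion is the hard margin support vector machine (SVM)
\begin{equation}\label{e:svm}
\min_{f\in\B}\left\{\norm{f}_{\B}:\ y_jf(x_j)\geq1,\ j=1,\ldots,N\right\}.
\end{equation}
A basic requirement on a nonparametric method is \emph{universal consistency}: its risk should tend to the best possible risk without regularity assumptions on the distribution. The books \cite{GKKW,SC} establish this for local averaging and for kernel methods with a suitably decreasing regularization parameter.

Much less is known for \eqref{e:int} and \eqref{e:svm}. In fixed dimension, interpolation is inconsistent in the reproducing kernel Hilbert spaces (RKHSs) of the Laplace kernel \cite{RZ} and of a range of Sobolev kernels \cite{Buchholz}, and also in $W^{k,p}$ for $d/p<k<3d/(2p)$ \cite{KSNM}. The consistent interpolants of \cite{DGK,BRT} are singular kernel smoothers, analyzed for inputs with a density. The positive results of \cite{BLLT} for the Euclidean norm, and of \cite{KZSS,KB,BS} for other norms, concern linear models under assumptions on the law of the features.

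The closest results to ours add narrow spikes to a consistent estimator \cite{MS,HHLS}. In particular, \cite{HHLS} proves ``almost universal'' consistency of kernel interpolation. There the norm changes with $N$, and the input law must give mass $O(t^{\beta})$ to balls of radius $t$ for some $\beta>0$. These works leave open whether a single norm, chosen before the sample size and the distribution, can make \eqref{e:int} universally consistent.

We settle this question on $\Omega=[0,1]^d$ for bounded labels. The only condition on the input law is that it has no atoms, since contradictory labels at one point cannot be interpolated. Theorem~\ref{t:hilbert} shows that the answer is negative for every RKHS of continuous functions. Theorem~\ref{t:lip} shows that it is positive for a reproducing kernel Banach space (RKBS) of Lipschitz functions: all solutions $s$ of \eqref{e:int} satisfy
\[
\int_{\Omega}(s-f^{\ast})^2\ud\mu\longrightarrow0\quad\text{almost surely},
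\]
where $\mu$ is the input law and $f^{\ast}$ is the regression function.

For binary labels, we can prescribe the predictions themselves. Given a learning rule $D\mapsto g_D$ that is piecewise continuous and symmetric in the labels, Theorem~\ref{t:rule} and Corollary~\ref{c:rule} provide one equivalent norm on $C(\Omega)$ for which the solutions $s_D$ of \eqref{e:int} and \eqref{e:svm} obey
\[
\PP\big(s_D(X)\neq g_D(X)\big)\leq\frac{2}{N+1}
\]
for every $N$ and every atomless input law. Thus any bound on the expected classification risk of such a rule also holds, up to $2/(N+1)$, for a hard margin SVM. Proposition~\ref{p:sharp} shows that this order is optimal. Certain training procedures on real-valued data are known not to minimize any norm \cite{RC,VS}. Our result shows that for binary labels, minimizing \emph{some} norm places almost no restriction on the predictions. Section~\ref{s:examples} gives examples.

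\begin{remark}
Our norms are built for these purposes. They are not uniformly convex, and we make no claim about the cost of evaluating them. The result of \cite{HHLS} allows unbounded labels, which we do not treat.
\end{remark}

\section{Banach Spaces and Universal Consistency}

In this section we fix the terminology and recall two classical estimates. We write $|x-x'|$ for the maximum distance on $\Omega=[0,1]^d$. For $\tau=2^{-l}$, the \emph{dyadic cells} of side $\tau$ are the cubes of the usual partition of $\Omega$ into $\tau^{-d}$ parts. By an RKBS we mean a Banach space of real functions on $\Omega$ with bounded point evaluations. All our spaces consist of continuous functions. A \emph{data set} is a nonempty finite set $D=\{(x_j,y_j)\}_{j=1}^N$ whose \emph{sites} $x_j$ are pairwise distinct.

\begin{definition}
A distribution $P$ of $(X,Y)\in\Omega\times\mathbb{R}$ is \emph{admissible} if $Y$ is bounded and the law $\mu$ of $X$ has no atoms. Put $f^{\ast}(x):=\E[Y\mid X=x]$. Interpolation in $\B$ is \emph{universally consistent} if, for every admissible $P$, the solutions of \eqref{e:int} for $N$ independent observations converge to $f^{\ast}$ in $L_2(\mu)$ in probability.
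\end{definition}

For $Y=\pm1$ the classification risk is
\begin{equation}\label{e:risk}
R(f):=\PP(\sign f(X)\neq Y)=\frac12-\frac12\int_{\Omega} f^{\ast}\sign f\ud\mu,
\end{equation}
with $\sign0:=1$. Its minimum is the Bayes risk $R^{\ast}$.

\begin{remark}
Some regularity of the functions is needed to make the question meaningful. Adding the Kronecker delta to a kernel turns interpolation into ridge regression away from the sites. Continuity excludes this, because each noisy label then affects a neighborhood of its site. The difficulty is that an admissible $\mu$ can concentrate on these neighborhoods at arbitrarily fine scales.
\end{remark}

\begin{theorem}[{\cite[Theorem~9.1]{GKKW}}]\label{t:ulln}
Let $\mathcal{G}$ be a class of measurable functions with values in $[0,b]$, separable in the supremum norm. Let $P_N$ be the empirical measure of $N$ independent observations from $P$, and let $\mathcal{N}(\epsilon)$ be the $\epsilon$-covering number of $\mathcal{G}$ in $L_1(P_N)$. Then
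\[
\PP\Big(\sup_{g\in\mathcal{G}}|P_Ng-Pg|>\epsilon\Big)\leq8\,\E\mathcal{N}(\epsilon/8)\,e^{-N\epsilon^2/(128b^2)}.
\]
\end{theorem}

\begin{theorem}[{\cite{KT}}]\label{t:entropy}
Let $\norm{g}_{C^d}$ be the largest maximum norm of the partial derivatives of $g$ of orders $0$ to $d$. For $0<\epsilon\leq b$, the ball of radius $b$ in $C^d(\Omega)$ has an $\epsilon$-net in the maximum norm with at most $\exp(C_db/\epsilon)$ elements.
\end{theorem}

\section{Interpolation in Reproducing Kernel Hilbert Spaces}

An RKHS can interpolate all data sets exactly when its kernel is strictly positive definite, so we consider only such kernels.

\begin{theorem}\label{t:hilbert}
Let $\Hi\subseteq C(\Omega)$ be an RKHS with a strictly positive definite kernel $K$. There are a constant $h_0>0$ and an admissible $P$ with $Y=\pm1$ such that $f^{\ast}\geq h_0$ holds $\mu$-almost everywhere, while the solution $s_D$ of \eqref{e:int} in $\Hi$ satisfies
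\[
\limsup_{N\to\infty}\PP\big(s_D(X)<0\big)\geq\frac{1}{64e}.
\]
Hence interpolation in $\Hi$ is consistent neither for regression nor for classification under $P$.
\end{theorem}

\begin{proof}
The map $\Phi(x):=K(\cdot,x)$ is weakly continuous. It is therefore bounded, $\Hi$ is separable, and $\Phi$ is Borel measurable. By Lusin's theorem, $\Phi$ is continuous on a compact set of positive Lebesgue measure. Passing to the support of the restricted measure gives such a set $\Omega_0$ without isolated points.

Fix $z\in\Omega_0$ and let $h$ be a positive multiple of $K(\cdot,z)$ with $\norm{h}_{\Hi}\sup_x\norm{\Phi(x)}_{\Hi}\leq1/20$. Then $h\geq h_0>0$ on a relatively open neighborhood $U_{\emptyset}$ of $z$ in $\Omega_0$. We take $\E[Y\mid X=x]=h(x)$ and construct $\mu$ on $U_{\emptyset}$.

We first build a tree of nonempty relatively open sets with root $U_{\emptyset}$. In each set of level $t-1$, choose $2T$ distinct points, where $T=8\cdot2^t$. Divide them into two lists of length $T$, numbered $0$ and $1$. Let $\lambda>0$ be the smallest eigenvalue of the kernel matrix of these points. The children of the set are neighborhoods of these points of diameter at most $2^{-t}$. We take their closures to be disjoint, contained in the parent, and so small that $\Phi$ differs on each from its value at the center by at most $\sqrt{\lambda}/10$.

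The squared distances of the features of any $k$ of these centers from a subspace $E\subseteq\Hi$ sum to at least $(k-\dim E)\lambda$. Consequently,
\begin{equation}\label{e:few}
\text{at most $2\dim E$ of the centers $x$ have }\dist(\Phi(x),E)<\sqrt{\lambda/2}.
\end{equation}

For every binary word $a$ and digit $i$, choose $U_{ai}$ uniformly from list $i$ of the children of $U_a$. The positions in the lists are chosen independently. Each infinite binary word determines a point of $U_{\emptyset}$, and different words determine different points. The image $\mu$ of fair coin tossing is thus a random atomless measure.

Let $N=2^t$, and generate a test point $x_0$ and sites $x_1,\ldots,x_N$ from independent infinite words. With probability $(1-1/N)^{N-1}\geq1/e$, exactly one site $x_j$ shares its first $t$ digits, say $a$, with $x_0$. The other sites then do not depend on the choice of $U_a$ within its list. Let $E$ be the span of their features. By \eqref{e:few}, with conditional probability at least $1-2N/T=3/4$, the feature of the center of $U_a$ has distance at least $\sqrt{\lambda/2}$ from $E$.

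Suppose that both events occur, and let $v_0,v_j$ be the projections of $\Phi(x_0),\Phi(x_j)$ onto $E^{\perp}$. Then $\norm{v_j}\geq0.6\sqrt{\lambda}$ and $\norm{v_0-v_j}\leq0.2\sqrt{\lambda}$. Write $s_D=\sum_iy_iu_i$ with the cardinal functions $u_i$. Since $u_j=v_j/\norm{v_j}^2$, we have $u_j(x_0)\geq2/3$. Now
\[
s_D(x_0)=\sum_ih(x_i)u_i(x_0)+W,\qquad W:=\sum_i\big(y_i-h(x_i)\big)u_i(x_0).
\]
The first sum is the value of an orthogonal projection of $h$, so it is at most $1/20$.

Given the points, $W$ is a sum of independent centered terms, with standard deviation $\sigma\geq0.66$ and $\E W^4\leq3\sigma^4$. H\"older's inequality gives $\E|W|\geq\sigma/\sqrt3$, so the negative part of $W$ has mean at least $\sigma/(2\sqrt3)$. The Paley--Zygmund inequality yields
\[
\PP\big(W\leq-\sigma/(4\sqrt3)\big)\geq1/48,
\]
and $\sigma/(4\sqrt3)>1/20$. Therefore $\PP(s_D(x_0)<0)\geq1/(64e)$ for every $t$, on average over $\mu$. By the reverse Fatou lemma, some realization of $\mu$ satisfies the stated bound. Finally, the squared error of $s_D$ is at least $h_0^2\,\mu(s_D<0)$, and its excess classification risk is at least $h_0\,\mu(s_D<0)$.
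\end{proof}

\section{Constructing Reproducing Kernel Banach Spaces by Learning Rules}

In this section the labels are $\pm1$. Let $\D$ be the set of all data sets. A sequence converges in $\D$ if its cardinality is eventually constant and its labeled points converge to those of the limit. We write $-D$ for $D$ with all labels reversed. We write $\sep(D)$ for the smallest distance between its sites, with $\sep(D):=1$ for a single site.

\begin{definition}\label{d:rule}
Fix $0<\theta<1$. A \emph{learning rule} is a map $D\mapsto g_D$ from $\D$ to $C(\Omega)$ with $\norm{g_D}_{\infty}\leq\theta$ and $g_{-D}=-g_D$. It is \emph{piecewise continuous} if $\D$ is a countable union of closed sets $\mathcal{K}_1,\mathcal{K}_2,\ldots$ on each of which the map is continuous.
\end{definition}

The bound $\theta$ can always be arranged by truncation, which does not change the classifier. The symmetry is necessary, because norms are even. Piecewise continuity permits, for example, a choice among finitely many continuous rules by comparing continuous criteria that are unchanged when the labels are reversed.

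We attach to each rule a width $w(D)=w(-D)\in(0,\sep(D)/2]$. For a piecewise continuous rule that is not continuous, let $1/w(D)$ be the least integer $m$ such that $\sep(D)\geq2/m$ and $D\in\bigcup_{l\leq m}(\mathcal{K}_l\cup-\mathcal{K}_l)$. For all other rules let $w:=\sep/2$. Every piecewise continuous rule then has the following property:
\begin{equation}\label{e:width}
\text{for all $\tau>0$, the set $\{w\geq\tau\}$ is closed and $D\mapsto g_D$ is continuous on it.}
\end{equation}

In the spirit of \cite{MS,HHLS}, we add spikes to the rule. Put
\[
b_j(x):=\Big(1-\frac{|x-x_j|}{w(D)}\Big)_+,\qquad
f_D:=\Big(1-\sum_jb_j\Big)g_D+\sum_jy_jb_j.
\]
At each point at most one $b_j$ is nonzero. Thus $f_D$ interpolates $D$ and $\norm{f_D}_{\infty}=1$. Our task is to find one norm that selects $f_D$ for all $D$ simultaneously.

Give $Z:=\Omega\times\{-1,1\}$ the metric that equals $|x-x'|$ for equal labels and $1$ for opposite labels. Let $\nu$ be the uniform probability measure on $Z$, and let $\Delta_D(z)$ be the distance from $z$ to $D$. For $0<\eta\leq(1-\theta)/3$, define the cost
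\[
c(D):=1-\eta\int_Z\Delta_D\ud\nu\in[1-\eta,1)
\]
and the atomic norm (see \cite{CRPW} for such norms)
\begin{equation}\label{e:atomic}
\norm{f}_{g}:=\inf\Big\{\sum_{E\in\D}\lambda_Ec(E)+\norm{u}_{\infty}:\ f=\sum_{E\in\D}\lambda_Ef_E+u\Big\}.
\end{equation}
Here $u\in C(\Omega)$, all $\lambda_E\geq0$, and only finitely many $\lambda_E$ are nonzero. Since $f_{-E}=-f_E$ and $c(-E)=c(E)$, this is a norm, and
\[
(1-\eta)\norm{f}_{\infty}\leq\norm{f}_g\leq\norm{f}_{\infty}.
\]
So $\B_g:=(C(\Omega),\norm{\cdot}_g)$ is a separable RKBS.

\subsection{Optimal Recovery}

In a uniformly convex and smooth RKBS, the minimum norm interpolant is normed by a linear combination of the point evaluations at the sites \cite{ZXZ,FHY}. We use a functional of this form as a certificate of optimality. Given $D=\{z_j\}_{j=1}^N$ with $z_j=(x_j,y_j)$, partition $Z$ into the Voronoi cells $V_j$ of the points $z_j$, and put
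\[
T_D(f):=\sum_{j=1}^N\nu(V_j)\,y_jf(x_j).
\]
The weights $\nu(V_j)$ are positive and sum to one. The next lemma gives inequalities of the type used in \cite{Afriat} to realize prescribed choices as optimizers.

\begin{lemma}\label{l:cert}
For all $D,E\in\D$ we have $c(E)-c(D)T_D(f_E)\geq\eta\,\gamma_D(E)$, where
\[
\gamma_D(E):=\sum_j\nu(V_j)\Delta_E(z_j)+\int_Z(\Delta_D-\Delta_E)_+\ud\nu.
\]
Moreover, $|c(E)-c(D)|\leq\eta\,\gamma_D(E)$. For fixed $D$, if $\gamma_D(E)\to0$, then $E\to D$ in the Hausdorff distance of $Z$.
\end{lemma}

\begin{proof}
Call the two terms of $\gamma_D(E)$ $a$ and $b$. We first check that
\[
yf_E(x)\leq1-(1-\theta)\Delta_E(x,y),\qquad(x,y)\in Z.
\]
If $x$ lies in a spike of $E$ with label $y$ and center $x'$, the left side is at most $1-(1-\theta)|x-x'|/w(E)$, and $w(E)\leq1$. Otherwise the left side is at most $\theta$. It follows that $T_D(f_E)\leq1-(1-\theta)a$.

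For $z\in V_j$, the triangle inequality gives $\Delta_E(z)-\Delta_D(z)\leq\Delta_E(z_j)$. Hence $\eta(b-a)\leq c(E)-c(D)\leq\eta b$. Since $c(D)(1-\theta)\geq2\eta$, we obtain
\[
c(E)-c(D)T_D(f_E)\geq\eta(b-a)+2\eta a=\eta(a+b).
\]

If $a\to0$, then $\Delta_E(z_j)\to0$ for every $j$. If $E$ has a point $z$ with $\Delta_D(z)\geq\tau$, then $\Delta_D-\Delta_E\geq\tau/3$ on the ball of radius $\tau/3$ about $z$, so $b\geq(\tau/3)^{d+1}/2$. This proves the last assertion.
\end{proof}

\begin{theorem}\label{t:rule}
Let $g$ be a learning rule and let $D\in\D$.
\begin{enumerate}
\item[(i)] The function $f_D$ solves both \eqref{e:int} and \eqref{e:svm} in $\B_g$.
\item[(ii)] If $g$ is piecewise continuous, then every solution of either problem equals $g_D$ at all points whose distance from the sites exceeds $\sep(D)/2$.
\item[(iii)] If $g$ is continuous, then $f_D$ is the only solution.
\end{enumerate}
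\end{theorem}

\begin{proof}
Let $f$ be feasible for \eqref{e:svm}, so that $T_D(f)\geq1$. For any representation of $f$ in \eqref{e:atomic}, Lemma~\ref{l:cert} gives
\begin{equation}\label{e:gap}
\sum_E\lambda_Ec(E)+\norm{u}_{\infty}-c(D)\geq\eta\sum_E\lambda_E\gamma_D(E)+(1-c(D))\norm{u}_{\infty}.
\end{equation}
Thus $\norm{f}_g\geq c(D)\geq\norm{f_D}_g$, which proves (i).

Now let $f$ be any solution, and take a sequence of representations whose costs tend to $c(D)$. By \eqref{e:gap} and Lemma~\ref{l:cert}, along this sequence $\norm{u}_{\infty}\to0$ and $\sum_E\lambda_E\to1$. Moreover, the total weight outside any Hausdorff neighborhood of $D$ tends to zero.

A set $E$ close to $D$ may contain several nearly coincident sites, and then $g_E$ need not be close to $g_D$. We exclude such sets by using the continuity of $f$. Fix $\epsilon>0$ and choose a point $x$ near $x_1$, not itself a site, with $y_1f(x)\geq1-\epsilon$. Let $2\tau$ be its distance from the sites of $D$. If $E$ is within Hausdorff distance $\tau$ of $D$ and $w(E)\leq\tau$, then $x$ lies in no spike of $E$, so $y_1f_E(x)\leq\theta$. Evaluating the representations at $x$ shows that
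\[
\limsup\sum_{w(E)\leq\tau}\lambda_E\leq\frac{\epsilon}{1-\theta}.
\]

The remaining sets satisfy $\sep(E)\geq2\tau$. For them, Hausdorff convergence to $D$ is convergence in $\D$. By \eqref{e:width}, it implies $g_E\to g_D$ and $\limsup w(E)\leq w(D)$. So if $x'$ is farther than $w(D)$ from the sites, then $f_E(x')\to g_D(x')$ as such sets approach $D$. It follows that
\[
|f(x')-g_D(x')|\leq2\epsilon/(1-\theta),
\]
and (ii) follows as $\epsilon\to0$. If $g$ is continuous, then so is $E\mapsto f_E$ on $\D$. The same argument then gives $\norm{f-f_D}_{\infty}\leq2\epsilon/(1-\theta)$, which proves (iii).
\end{proof}

\subsection{Prediction Errors}

\begin{corollary}\label{c:rule}
Let $g$ be a piecewise continuous learning rule, and let $s_D$ be a measurable choice of solution of \eqref{e:int} or \eqref{e:svm} in $\B_g$. For every admissible $P$ with $Y=\pm1$ and every $N$,
\[
\PP\big(s_D(X)\neq g_D(X)\big)\leq\frac{2}{N+1},\qquad
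\E\,|R(s_D)-R(g_D)|\leq\frac{2}{N+1}.
\]
\end{corollary}

\begin{proof}
We may assume $N\geq2$. If $s_D(X)\neq g_D(X)$, then by Theorem~\ref{t:rule} the distance from $X$ to the sites is less than $\sep(D)$. So $X$ belongs to every closest pair among the $N+1$ points. At most two of the points have this property, and the points are exchangeable. This proves the first bound, which implies the second.
\end{proof}

The rule $g_D:=\theta N^{-1}\sum_jy_j$ has expected excess risk at most $e^{-N/8}$ whenever $f^{\ast}\equiv1/2$, by Hoeffding's inequality. The next result therefore shows that no norm on continuous functions can improve the order in Corollary~\ref{c:rule}.

\begin{proposition}\label{p:sharp}
Let $D\mapsto s_D\in C(\Omega)$ be measurable, with $y_js_D(x_j)>0$ for all $j$. For every $N$ there is an admissible $P$ with $Y=\pm1$ and $f^{\ast}\equiv1/2$ such that $\E R(s_D)-R^{\ast}\geq3/(80N)$.
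\end{proposition}

\begin{proof}
First take uniform inputs. By continuity there is a dyadic $\tau$ such that, with probability at least $9/10$, the function $s_D$ has sign $y_j$ within distance $\tau$ of every $x_j$.

Now draw $N^2$ cells of side $\tau$ independently and uniformly, and let $\mu$ be the average of the uniform laws on them. We sample from $\mu$ by first choosing an index in $\{1,\ldots,N^2\}$. The $N$ training indices are distinct with probability at least $1/2$. Given distinct indices, and averaging over the cells, the sites are independent and uniform. So for each $j$, with probability at least $1/4-1/10$, the function $s_D$ is negative on the cell of $x_j$. Independently, the test point has the same index as $x_j$ with probability $N^{-2}$.

Summing over $j$ gives $\PP(s_D(X)<0)\geq3/(40N)$ on average over $\mu$, and hence for some $\mu$. The expected excess risk is half of this probability.
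\end{proof}

\section{Constructing Reproducing Kernel Banach Spaces of Lipschitz Functions}

The preceding construction uses the fact that binary labels are extreme values of $f_D$. For real labels we proceed differently. The ratio $\norm{f}_{\infty}/\Lip(f)$ of an interpolant determines a length, where $\Lip(f)$ is the Lipschitz constant. Our norm will impose a regularized least squares criterion at that length.

A set is \emph{$\rho$-separated} if its points have mutual distances at least $\rho$. For $0<\rho\leq1$, define
\[
V_{\rho}(f):=\sup_{S\subseteq\Omega\ \rho\text{-separated}}\Big(\sum_{x\in S}f(x)^2\Big)^{1/2},\qquad
J_{\rho}(f):=\inf_{g\in C^d(\Omega)}\big(\norm{g}_{C^d}+V_{\rho}(f-g)\big).
\]
As in the square-root lasso \cite{BCW}, the residual in $J_{\rho}$ is not squared. Both functionals are seminorms, and $J_{\rho}(f)\leq V_{\rho}(f)\leq(2/\rho)^{d/2}\norm{f}_{\infty}$.

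Fix $r_0=2^{-l_0}\leq1/16$. For $r\in\{r_0,r_0/2,r_0/4,\ldots\}$, put
\[
q_r(f):=(1-r^2)\Lip(f)+2r\norm{f}_{\infty}+r^{d+1}J_{16r}(f).
\]
Let $\B_{\Lip}$ be the space of Lipschitz functions on $\Omega$ with the norm
\[
\norm{f}_{\B_{\Lip}}:=\norm{f}_{\infty}+\sup_rq_r(f).
\]
The last term of $q_r(f)$ is at most $r\norm{f}_{\infty}/4$. Hence
\begin{equation}\label{e:equiv}
\norm{f}_{\infty}+\Lip(f)\leq\norm{f}_{\B_{\Lip}}\leq(1+3r_0)\norm{f}_{\infty}+\Lip(f),
\end{equation}
and $\B_{\Lip}$ is an RKBS. Its norm is lower semicontinuous under uniform convergence. By the Arzel\`a--Ascoli theorem, \eqref{e:int} has a solution for every data set.

\subsection{Optimal Recovery}

For a data set with $N\geq2$, put
\[
M:=\max_j|y_j|,\qquad\Lambda:=\max_{i\neq j}\frac{|y_i-y_j|}{|x_i-x_j|}.
\]

\begin{lemma}\label{l:compare}
Let $s$ solve \eqref{e:int} in $\B_{\Lip}$. Then $\norm{s}_{\infty}\leq2M$ and $\Lip(s)\leq\Lambda+M$.

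Suppose further that $\Lambda>0$ and $t:=M/\Lambda\leq r_0/2$, and that $g_0\in C^d(\Omega)$ satisfies $\norm{g_0}_{\infty}\leq M$ and $\Lip(g_0)\leq\Lambda/2$. Then there is $\rho\in(8t,32t)$, independent of the choice of $s$, with
\[
J_{\rho}(s)\leq\norm{g_0}_{C^d}+\Big(\sum_{j=1}^N(y_j-g_0(x_j))^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Consider the classical McShane--Whitney extensions
\[
\ell(x):=\max_j(y_j-\Lambda|x-x_j|),\qquad u(x):=\min_j(y_j+\Lambda|x-x_j|).
\]
Both interpolate the data, and $\ell\leq u$. Put $f_0:=\max\{\ell,\min\{g_0,u\}\}$, with $g_0=0$ for the first assertion. This interpolant has $\norm{f_0}_{\infty}=M$ and $\Lip(f_0)=\Lambda$. Since $\norm{s}_{\infty}\geq M$ and $\Lip(s)\geq\Lambda$, the first assertion follows from \eqref{e:equiv}.

For the second assertion write $r=vt$. Then
\[
q_r(f_0)=\Lambda+tM(-v^2+2v+\vartheta_rv),\qquad0\leq\vartheta_r\leq1/4.
\]
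Some permitted $r$ has $v\in[2/3,4/3]$, where the bracket is at least $8/9$. For $v\leq1/2$ or $v\geq2$ the bracket is at most $7/8$. So $\sup_rq_r(f_0)$ is attained at some $r\in(t/2,2t)$. For this $r$,
\[
\norm{s}_{\infty}+q_r(s)\leq\norm{s}_{\B_{\Lip}}\leq\norm{f_0}_{\B_{\Lip}}=M+q_r(f_0).
\]
With $\rho:=16r$, this implies $J_{\rho}(s)\leq J_{\rho}(f_0)\leq\norm{g_0}_{C^d}+V_{\rho}(f_0-g_0)$. Finally,
\[
|f_0(x)-g_0(x)|\leq\max_j\big(|y_j-g_0(x_j)|-\Lambda|x-x_j|/2\big)_+.
\]
The $j$th term vanishes unless $|x-x_j|<4t$, so it is nonzero at no more than one point of a $\rho$-separated set. Therefore $V_{\rho}(f_0-g_0)^2\leq\sum_j(y_j-g_0(x_j))^2$.
\end{proof}

\subsection{Universal Consistency}

Let $P$ be admissible with $|Y|\leq1$, and put $\sigma^2(x):=\operatorname{Var}(Y\mid X=x)$. The data set consists of the first $N$ terms of an infinite sample, and ``eventually'' means almost surely for all large $N$. We first show that almost all noisy sites are isolated from one another at the length $1/\Lambda$, however singular $\mu$ is.

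\begin{lemma}\label{l:isolated}
Let $\kappa>0$, and let $A\subseteq\{\sigma^2\geq\kappa\}$ be a Borel set with $\mu(A)>0$. There are deterministic radii $\rho_N$ with the following properties.
\begin{enumerate}
\item[(i)] Eventually $32/\Lambda\leq\rho_N$.
\item[(ii)] Almost surely, only $o(N)$ sites in $A$ are within $\rho_N$ of another site in $A$.
\item[(iii)] For each fixed $C$, all unions $U$ of at most $CN$ balls of radius $\rho_N$ satisfy $\mu(A\cap U)=O(N^{-1/4})$, uniformly in the centers.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\pi(\tau):=\sum_Q\mu(A\cap Q)^2$, summed over the dyadic cells of side $\tau$. As $\mu$ has no atoms, $\pi(\tau)\to0$ when $\tau\to0$. The Cauchy--Schwarz inequality gives $\pi(2\tau)\leq2^d\pi(\tau)$. For large $N$, let $\tau_N$ be the smallest dyadic length with $\pi(\tau_N)\geq N^{-3/2}$. Then $\tau_N\to0$ and $\pi(\tau_N)\leq2^dN^{-3/2}$. Let $\rho_N:=C_0\tau_N$, where $C_0\geq32/\sqrt{\kappa}$ is a fixed power of two. Thus $\pi(\rho_N)=O(N^{-3/2})$.

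Form $k=\lfloor N^{1/8}\rfloor$ disjoint groups of $m=\lfloor N/k\rfloor$ observations. In one group, count the pairs of sites that lie in $A$ and in a common cell of side $\tau_N$. This count has mean $\xi=\binom m2\pi(\tau_N)\to\infty$. Its variance is at most
\[
\xi+m^3\sum_Q\mu(A\cap Q)^3\leq\xi+m^3\pi(\tau_N)^{3/2}=O(\xi^{3/2}).
\]
So for large $N$ such a pair exists with probability at least $1/2$. Given the sites, the labels of the first such pair satisfy $\E(y-y')^2\geq2\kappa$ and $(y-y')^2\leq4$. Hence $|y-y'|\geq\sqrt{\kappa}$ with probability at least $\kappa/4$. The groups are independent, so
\[
\PP(\Lambda<\sqrt{\kappa}/\tau_N)\leq(1-\kappa/8)^k.
\]
The Borel--Cantelli lemma gives (i).

A ball of radius $\rho_N$ meets $O(1)$ cells of side $\rho_N$. The count in (ii) therefore has mean $O(N^2\pi(\rho_N))=O(\sqrt N)$. Moving one site changes it by $O(1)$, because such a ball contains at most $2^d$ points with mutual distances greater than $\rho_N$. McDiarmid's inequality and the Borel--Cantelli lemma give (ii).

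The set $U$ in (iii) meets $O(N)$ cells of side $\rho_N$. By the Cauchy--Schwarz inequality, $\mu(A\cap U)^2=O(N\pi(\rho_N))=O(N^{-1/2})$.
\end{proof}

Let $\mathcal{F}_N(0)$ consist of the truncations to $[-2,2]$ of the functions $g$ with $\norm{g}_{C^d}\leq2\sqrt N$. Let $\delta\in(0,1)$ be the reciprocal of an integer, and let $0<\beta<1$. We obtain the class $\mathcal{F}_N(\beta)$ by changing members of $\mathcal{F}_N(0)$ on at most $\beta N$ disjoint dyadic cells, assigning to each such cell a constant from $\delta\mathbb{Z}\cap[-2,2]$.

\begin{lemma}\label{l:uniform}
For a fixed Borel set $A\subseteq\Omega$, put
\[
G_N(\beta):=\sup_{h\in\mathcal{F}_N(\beta)}\Big|\frac1N\sum_{x_j\in A}(y_j-h(x_j))^2-\int_A\big(\sigma^2+(h-f^{\ast})^2\big)\ud\mu\Big|.
\]
Then $G_N(0)\to0$ almost surely. There is $\beta>0$, depending only on $\delta$, such that eventually $G_N(\beta)\leq\delta$.
\end{lemma}

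\begin{proof}
The losses take values in $[0,9]$ and are $6$-Lipschitz in $h$. By Theorem~\ref{t:entropy}, the logarithmic covering number of $\mathcal{F}_N(0)$ at any fixed accuracy is $O(\sqrt N)$.

Any two dyadic cells are nested or disjoint. All the cells together therefore cut out at most $2N$ subsets of the sites. So the modifications increase the logarithmic empirical covering number by at most
\[
\log\sum_{i\leq\beta N}\binom{2N}{i}(5/\delta)^i\leq\beta N\log\frac{10e}{\beta\delta}.
\]
Choose $\beta$ so that this is at most $N\delta^2/(256\cdot81)$. Both claims now follow from Theorem~\ref{t:ulln} and the Borel--Cantelli lemma.
\end{proof}

\begin{theorem}\label{t:lip}
Interpolation in $\B_{\Lip}$ is universally consistent. More precisely, for every admissible $P$,
\[
\sup_s\int_{\Omega}(s-f^{\ast})^2\ud\mu\longrightarrow0\quad\text{almost surely},
\]
where the supremum is over all solutions of \eqref{e:int} for the first $N$ observations.
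\end{theorem}

\begin{proof}
The case $Y=0$ is trivial. By homogeneity we may assume that the essential supremum of $|Y|$ is $1$. Then $M\to1$ almost surely, and Lemma~\ref{l:compare} gives $\norm{s}_{\infty}\leq2$.

Suppose first that $|y-y'|\leq L|x-x'|$ for some finite $L$ and all points $(x,y),(x',y')$ in the support of $P$. Then $\Lip(s)\leq L+1$, so
\[
|s(x)-y|\leq(2L+1)\min_j|x-x_j|
\]
on that support. The right side tends to zero there uniformly, almost surely, which proves the claim. If no such $L$ exists, then $\Lambda\to\infty$ almost surely. We assume this from now on.

\emph{Choice of parameters.} Fix $\delta$, take $\beta$ from Lemma~\ref{l:uniform}, and choose $0<\kappa\leq\delta$ with
\begin{equation}\label{e:kappa}
5\kappa\,\delta^{-2}(514/\delta)^d\leq\beta.
\end{equation}
Choose compact sets $A\subseteq\{\sigma^2\geq\kappa\}$ and $A'\subseteq\{\sigma^2<\kappa\}$ with $\mu(A\cup A')\geq1-\kappa$. They have positive distance from each other, and $\int_{\Omega\setminus A}\sigma^2\ud\mu\leq2\kappa$. If $\mu(A)=0$, take $A$ empty and omit the uses of Lemma~\ref{l:isolated} below. Choose also $g_0\in C^d(\Omega)$ with $\norm{g_0}_{\infty}<1$ and $\int(g_0-f^{\ast})^2\ud\mu\leq\kappa$.

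\emph{The basic inequality.} Eventually the second part of Lemma~\ref{l:compare} applies and gives a radius $\rho\leq32/\Lambda$. By the strong law of large numbers, eventually every solution $s$ admits a $g\in C^d(\Omega)$ with
\[
\norm{g}_{C^d}+V_{\rho}(s-g)\leq\sqrt N\Big(\int_{\Omega}\sigma^2\ud\mu+2\kappa\Big)^{1/2}.
\]
The truncation $\bar g$ of $g$ to $[-2,2]$ belongs to $\mathcal{F}_N(0)$, and $|s-\bar g|\leq|s-g|$. Hence
\begin{equation}\label{e:upper}
V_{\rho}(s-\bar g)^2\leq N\Big(\int_A\sigma^2\ud\mu+4\kappa\Big)\leq5N.
\end{equation}

Let $I$ be the set of sites in $A$ that have no other site in $A$ within distance $\rho_N$. Eventually $I$ is $\rho$-separated. Since $s$ interpolates, Lemmas~\ref{l:isolated} and~\ref{l:uniform} show that eventually
\[
\sum_{x\in I}(s-\bar g)(x)^2\geq N\Big(\int_A\big(\sigma^2+(\bar g-f^{\ast})^2\big)\ud\mu-\kappa\Big).
\]
As $\rho\to0$, eventually the union of $I$ with any $\rho$-separated set $S\subseteq A'$ is again $\rho$-separated. Comparison with \eqref{e:upper} yields, for all such $S$,
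\begin{equation}\label{e:budget}
\int_A(\bar g-f^{\ast})^2\ud\mu+\frac1N\sum_{x\in S}(s-\bar g)(x)^2\leq5\kappa.
\end{equation}

\emph{The error on $A$.} Put $U:=\{|s-\bar g|>\delta\}$. Taking a maximal $\rho$-separated subset of $U$ and using \eqref{e:upper}, we cover $U$ by at most $5N/\delta^2$ balls of radius $\rho$. Lemma~\ref{l:isolated} gives $\mu(A\cap U)=o(1)$. By \eqref{e:budget},
\[
\int_A(s-f^{\ast})^2\ud\mu\leq2\delta^2+10\kappa+o(1).
\]

\emph{The error on $A'$.} In the same way, \eqref{e:budget} shows that $U\cap A'$ is covered by at most $5\kappa N/\delta^2$ balls of radius $\rho$. Take dyadic cells with side in $(\delta\rho/256,\delta\rho/128]$. Each ball meets at most $(514/\delta)^d$ of them, so by \eqref{e:kappa} at most $\beta N$ cells cover $U\cap A'$.

Eventually $\Lip(s)\leq2\Lambda\leq64/\rho$, so $s$ varies by at most $\delta/2$ on each cell. Replace $\bar g$ on each of these cells by a value of $s$ there, rounded to $\delta\mathbb{Z}$. This produces $h\in\mathcal{F}_N(\beta)$ with $|h-s|\leq\delta$ on $A'$. In particular, $|h(x_j)-y_j|\leq\delta$ for all $x_j\in A'$. Lemma~\ref{l:uniform}, applied to $A'$, gives $\int_{A'}(h-f^{\ast})^2\ud\mu\leq\delta^2+\delta$. Therefore
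\[
\int_{A'}(s-f^{\ast})^2\ud\mu\leq6\delta.
\]

The rest of $\Omega$ contributes at most $9\kappa$. The total error is thus at most $27\delta+o(1)$ almost surely, uniformly over the solutions $s$. Letting $\delta\to0$ along a sequence completes the proof.
\end{proof}

\section{Examples for Gaussian Kernels}\label{s:examples}

Let $\Hi$ be the RKHS of a fixed Gaussian kernel on $\Omega$. For binary labels, let $k_D$ be the truncation to $[-1,1]$ of the minimizer of
\[
\frac1N\sum_{j=1}^N(y_j-f(x_j))^2+N^{-1/5}\norm{f}_{\Hi}^2.
\]
By \cite[Chapter~9]{SC}, we have $k_D\to f^{\ast}$ in $L_2(\mu)$ in probability for every distribution with binary labels. Both $D\mapsto k_D/2$ and $D\mapsto-k_D/2$ are continuous learning rules with $\theta=1/2$. Theorem~\ref{t:rule}, Corollary~\ref{c:rule} and \eqref{e:risk} now give the following result.

\begin{corollary}
For every $0<\eta\leq1/6$ there are two norms on $C(\Omega)$, both lying between $(1-\eta)\norm{\cdot}_{\infty}$ and $\norm{\cdot}_{\infty}$, whose hard margin SVM solutions $s_D^{+}$ and $s_D^{-}$ are unique for every data set. For every admissible $P$ with $Y=\pm1$,
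\[
\E R(s_D^{+})\longrightarrow R^{\ast},\qquad\E R(s_D^{-})\longrightarrow1-R^{\ast}.
\]
\end{corollary}

Thus one of two nearly equal norms always attains the best possible classification risk, while the other always attains the worst. Whether a hard margin SVM is consistent cannot be decided from the norm up to equivalence, even when the equivalence constants are arbitrarily close to one.

Theorem~\ref{t:hilbert} concerns problem \eqref{e:int} only. We do not know whether problem \eqref{e:svm} can be universally consistent in an RKHS, or whether the norm in Theorem~\ref{t:lip} can be replaced by a uniformly convex one.

\begin{thebibliography}{99}
\small
\bibitem{Afriat} S.~N. Afriat, The construction of utility functions from expenditure data, \emph{Internat. Econom. Rev.} 8 (1967).
\bibitem{BLLT} P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler, Benign overfitting in linear regression, \emph{Proc. Natl. Acad. Sci. USA} 117 (2020).
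\bibitem{BS} D.~Barzilai and O.~Shamir, Benign overfitting for general norms and distributions, arXiv:2609.33675, 2026.
\bibitem{BRT} M.~Belkin, A.~Rakhlin and A.~B. Tsybakov, Does data interpolation contradict statistical optimality?, \emph{AISTATS}, 2019.
\bibitem{BCW} A.~Belloni, V.~Chernozhukov and L.~Wang, Square-root lasso: pivotal recovery of sparse signals via conic programming, \emph{Biometrika} 98 (2011).
\bibitem{Buchholz} S.~Buchholz, Kernel interpolation in Sobolev spaces is not consistent in low dimensions, \emph{COLT}, 2022.
\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo and A.~S. Willsky, The convex geometry of linear inverse problems, \emph{Found. Comput. Math.} 12 (2012).
\bibitem{DGK} L.~Devroye, L.~Gy\"orfi and A.~Krzy\.zak, The Hilbert kernel regression estimate, \emph{J. Multivariate Anal.} 65 (1998).
\bibitem{FHY} G.~E. Fasshauer, F.~J. Hickernell and Q.~Ye, Solving support vector machines in reproducing kernel Banach spaces with positive definite functions, \emph{Appl. Comput. Harmon. Anal.} 38 (2015).
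\bibitem{GKKW} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk, \emph{A Distribution-Free Theory of Nonparametric Regression}, Springer, 2002.
\bibitem{HHLS} M.~Haas, D.~Holzm\"uller, U.~von Luxburg and I.~Steinwart, Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension, \emph{NeurIPS}, 2023.
\bibitem{KSNM} K.~Karhadkar, A.~Sietsema, D.~Needell and G.~Mont\'ufar, Harmful overfitting in Sobolev spaces, arXiv:2602.00825, 2026.
\bibitem{KZSS} F.~Koehler, L.~Zhou, D.~J. Sutherland and N.~Srebro, Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting, \emph{NeurIPS}, 2021.
\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov, $\epsilon$-entropy and $\epsilon$-capacity of sets in functional spaces, \emph{Amer. Math. Soc. Transl. (2)} 17 (1961).
\bibitem{KB} G.~Kur and P.~Bizeul, Minimum norm interpolation via the local theory of Banach spaces: The role of 2-uniform convexity, arXiv:2603.28956, 2026.
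\bibitem{MS} N.~M\"ucke and I.~Steinwart, Global minima of DNNs: The plenty pantry, preprint, 2019.
\bibitem{RZ} A.~Rakhlin and X.~Zhai, Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon, \emph{COLT}, 2019.
\bibitem{RC} N.~Razin and N.~Cohen, Implicit regularization in deep learning may not be explainable by norms, \emph{NeurIPS}, 2020.
\bibitem{SC} I.~Steinwart and A.~Christmann, \emph{Support Vector Machines}, Springer, 2008.
\bibitem{VS} G.~Vardi and O.~Shamir, Implicit regularization in ReLU networks with the square loss, \emph{COLT}, 2021.
\bibitem{ZXZ} H.~Zhang, Y.~Xu and J.~Zhang, Reproducing kernel Banach spaces for machine learning, \emph{J. Mach. Learn. Res.} 10 (2009).
\end{thebibliography}

\end{document}
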